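# On the Limits of Bias Reduction by Tangent Lines in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth densities, a convex combination of three tangent lines of a kernel estimator attains mean integrated squared error (MISE) of order $n^{-8/9}$. We determine what can be gained from $N$ lines when the bandwidth, shifts and weights are nonrandom but otherwise arbitrary. For a regular symmetric kernel with kurtosis below 9, the MISE is at least of order $n^{-8/9}N^{-1/3}$ at every square integrable density, and this bound is sharp. For classes containing the normal, Cauchy and Fejér densities, we find the smallest MISE, with its exact constant, when $N\to\infty$ and $N=o(n^{1/3})$. In these classes, order $n^{1/3}$ lines are necessary and sufficient to match the rate of the best kernel estimator.

## 1. Introduction

Positivity restricts the accuracy of kernel methods. A nonnegative kernel cannot improve on the MISE rate $n^{-4/5}$ (Rosenblatt, 1956), whereas unrestricted kernels can approach or attain $n^{-1}$. See Watson and Leadbetter (1963), Davis (1977) and Chacón, Montanero and Nogales (2007).

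Skewing reduces bias while keeping the averaging weights positive. Choi and Hall (1998) developed it for local linear regression, and Cheng, Choi, Fan and Hall (2000) for locally parametric density estimation. Kim, Park and Kim (n.d.) obtained bias of order $h^4$ by averaging three tangent lines of an ordinary kernel estimator; see also Kim, Kim and Park (2003). In regression, Nishida (2017) let the weights vary with location. These methods use at most three fits. If more lines are allowed and the weights change with $n$, the effective kernel changes too, and the usual bias expansion no longer gives a lower bound (compare Mynbaev and Martins-Filho, 2016). The only earlier lower bound we know for this class is that of Watson and Leadbetter, which makes no use of positivity.

Here we prove a lower bound for any number of lines, and construct combinations that attain it. Section 2 states the results, and Section 3 evaluates them for some familiar densities. Proofs are in the Appendix.

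## 2. The Best Convex Combination

### 2.1 The Estimator

Let $X_1,\dots,X_n$ be independent with density $f\in L^2$. Put $K_h=h^{-1}K(\cdot/h)$, $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$ and $\mu_j=\int u^jK(u)du$. Except in Remark 2.1, we assume the following.

**(K)** $K$ is an absolutely continuous symmetric probability density with all moments finite, $\int(1+u^2)K'(u)^2du<\infty$, $\mu_2=1$ and $\mu_4<9$.

After rescaling, this covers the normal, Epanechnikov, biweight, logistic and Laplace kernels. We study

$$\tilde f(x)=\sum_{j=1}^Nw_j\{\hat f(x+t_j)-t_j\hat f'(x+t_j)\},\qquad w_j\ge0,\quad\sum_jw_j=1.\tag{1}$$

Let $M(n,N)$ be the infimum of its MISE over all $h>0$, real $t_j$ and weights $w_j$. These may depend on $n$ and $f$, but not on $x$ or the data.

Write $\|\cdot\|$ for the $L^2$ norm, $\mathcal Fg(\xi)=\int g(t)e^{-i\xi t}dt$, $\varphi=\mathcal Ff$ and $\kappa=\mathcal FK$. Let $T$ equal $t_j$ with probability $w_j$. Then $\tilde f(x)=n^{-1}\sum_iL(x-X_i)$, where $\mathcal FL(\xi)=\kappa(h\xi)\psi_T(\xi)$ and

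$$\psi_T(\xi)=E\{e^{i\xi T}(1-i\xi T)\},\qquad\psi_T'(\xi)=\xi E(T^2e^{i\xi T}).\tag{2}$$

Consequently,

$$\mathrm{MISE}=B^2+n^{-1}(\|L\|^2-\|L*f\|^2),\qquad B^2=\frac1{2\pi}\int|\mathcal FL-1|^2|\varphi|^2.\tag{3}$$

Watson and Leadbetter (1963) showed that the minimum of (3) over all $L\in L^2$ is

$$J_n=\frac1{2\pi}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\ \ge\ \frac{J_1}n>0.\tag{4}$$

For a random variable $S$ with $ES^2=1$ and $ES^4<\infty$, define

$$L_S(x)=E\{K(x+S)-SK'(x+S)\},\qquad V(S)=\|L_S\|^2,$$

$$\alpha(S)=\frac{3ES^4+6-\mu_4}{24},\qquad C_K=\frac98\inf_S\{8\alpha(S)^2V(S)^8\}^{1/9}.$$

We have $C_K>0$, since $\alpha(S)\ge(9-\mu_4)/24$ and $|\kappa\psi_S|\ge1/4$ on $[-1,1]$.

If $S$ is symmetric and finitely supported, then $\kappa\psi_S=1-\alpha(S)\xi^4+O(\xi^6)$. When $f^{(4)}\in L^2$, the infimum of the usual asymptotic MISE over fixed rules $T=hS$ of this kind is therefore

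$$C_K\|f^{(4)}\|^{2/9}n^{-8/9}.\tag{5}$$

The estimator of Kim, Park and Kim is the case where $S$ takes three values.

### 2.2 The Smallest MISE

**Theorem 2.1 (Lower bound at every density).** *For every density $f\in L^2$ there is $c=c(f,K)>0$ such that*

$$M(n,N)\ge c\,n^{-8/9}N^{-1/3}\qquad\text{for all }n,N\ge1.$$

For matching upper bounds we consider three classes of densities. Each comes with two frequencies $\sigma\ge\tau$ and a critical number of lines $N_n$.

(i) *Band-limited:* $\varphi(\xi)\ne0$ exactly when $|\xi|<\Omega$, where $\Omega<\infty$. Put $\sigma=\tau=\Omega$ and $N_n=n^{1/3}$.

(ii) *Supersmooth:* $\varphi$ has no zeros, and $-\log|\varphi(\xi)|\sim\gamma|\xi|^\beta$ as $|\xi|\to\infty$, where $\gamma,\beta>0$. Put

$$\sigma=\Big(\frac{3\log N}{2\gamma}\Big)^{1/\beta},\qquad\tau=\Big(\frac{\log N}\gamma\Big)^{1/\beta},\qquad N_n=n^{1/3}.$$

(iii) *Ordinary smooth:* $|\varphi(\xi)|\asymp(1+|\xi|)^{-\beta}$ on the whole line, where $\beta>9/2$. Put

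$$\tau=N^{1/\beta},\qquad\sigma=\tau N^{1/(2\beta-3)},\qquad N_n=n^{(2\beta-3)/(6\beta-6)}.$$

In each case let

$$\Theta=\frac{8\sigma^6\tau^3}{3\pi^5N^3}.\tag{6}$$

**Theorem 2.2 (Smallest MISE).** *Let $N\to\infty$ and $N=o(N_n)$. In cases (i) and (ii),*

$$M(n,N)\sim C_K\Theta^{1/9}n^{-8/9}.$$

*In case (iii), the two sides have the same order, so that*

$$M(n,N)\asymp n^{-8/9}N^{-(\beta-1)(2\beta-9)/\{3\beta(2\beta-3)\}}.$$

Thus the extra lines replace the roughness $\|f^{(4)}\|^2$ in (5) by $\Theta$. Case (i) shows that Theorem 2.1 is sharp.

**Theorem 2.3 (Number of lines needed).** *In each of cases (i)–(iii), a sequence $N=N(n)$ satisfies $M(n,N)=O(J_n)$ if and only if $\liminf N/N_n>0$.*

The gain can be understood from the identity

$$\int\{g(t)-tg'(t)-g(0)\}\,t^{-2}dt=0,$$

valid for Schwartz functions $g$. It says that weights proportional to $t^{-2}$, taken from the central line, have no net effect. They can therefore offset the negative weights needed to remove the $h^4$ term. With $N$ lines we can imitate them out to a distance $R$ of about $\pi N/\tau$, and stopping there leaves integrated squared bias of order $h^8\sigma^6R^{-3}$.

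*Remark 2.1 : The kurtosis condition.* If $\mu_4\ge9$, take $l^2=(\mu_4-6)/3$ and let $S$ equal $\pm l$ with probability $1/(2l^2)$ each, and $0$ otherwise. Then $\alpha(S)=0$, and three lines give MISE $O(n^{-12/13})$ at the normal density. So the condition $\mu_4<9$ in Theorem 2.1 cannot be weakened.

*Remark 2.2 : Nonnegativity.* Estimator (1) integrates to one but may be negative. The correction of Glad, Hjort and Ushakov (2003) makes it a density without increasing the MISE, so the upper bounds carry over. The lower bounds concern (1) itself.

## 3. Numerical Results

The table evaluates Theorem 2.2. Its entries are asymptotic values for $N\to\infty$ and $N=o(N_n)$, and we make no claim about small samples.

| Density | $n^{8/9}M(n,N)$ | $N_n$ |
|---|---|---|
| Fejér, $(1-\cos x)/(\pi x^2)$ | $0.590\,C_KN^{-1/3}$ | $n^{1/3}$ |
| Standard normal | $0.956\,C_KN^{-1/3}(\log N)^{1/2}$ | $n^{1/3}$ |
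| Standard Cauchy | $0.774\,C_KN^{-1/3}\log N$ | $n^{1/3}$ |
| Gamma with shape 6 | of order $N^{-5/54}$ | $n^{3/10}$ |

The three decimals are the ninth roots of $8/(3\pi^5)$, $144\sqrt2/\pi^5$ and $243/(8\pi^5)$.

We have no closed form for $C_K$. For the normal kernel, let $S$ equal $\pm2$ with probability $1/8$ each, and $0$ otherwise. Then $\alpha=5/8$ and $V=(21+36e^{-1}+23e^{-4})/(64\sqrt\pi)$, which gives $C_K<0.446$.

## Appendix : Proofs of Theorems 2.1–2.3

Until Section A.4, $\sigma\ge\tau$ are free parameters and $\Theta$ is given by (6). Put

$$\varepsilon=h\sigma,\qquad b=(n\Theta)^{-1/9},\qquad W=\sigma(N/\tau)^{3/2}.$$

Then $\Theta^{1/9}n^{-8/9}=(nb)^{-1}=\Theta b^8$ and $\Theta W^2=8\sigma^8/(3\pi^5)$.

The *spectrum* of $g$ is the support of $\mathcal Fg$. When $\varphi$ has no zeros there, let $\|g\|_f^2=(2\pi)^{-1}\int|\mathcal Fg/\varphi|^2$. If points $c_j$ are at least $d$ apart, the Cauchy–Schwarz inequality gives, with an absolute constant $C$,

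$$\Big\|\sum_jk_j\Big\|^2\le C\sum_j\int\{1+(s-c_j)^2/d^2\}k_j(s)^2ds.\tag{A.1}$$

Since $\kappa(\xi)\ge1-\xi^2/2$, the following even function is smooth on $[-1,1]$:

$$H(\xi)=\frac{(1/\kappa)'(\xi)}\xi=1+\Big(1-\frac{\mu_4}6\Big)\xi^2+O(\xi^4).\tag{A.2}$$

### A.1 Test Functions

**Lemma A.1.** *Let $\varepsilon\le1$ and $\varphi\ne0$ on $[-\sigma,\sigma]$. Let $y\in L^1$ be real, with spectrum in $[-\sigma,\sigma]$ and $ty\in L^2$. Suppose that $g(t)=\mathrm{const}+t\int_{-\infty}^ty$ belongs to $L^2$. Then $\mathcal Fg=(\mathcal Fy/\xi)'$ for $\xi\ne0$, and*

$$\Big|E\{T^2y(T)\}-h^2y(0)-\frac{\mu_4-6}6h^4y''(0)\Big|\le Ch^6\sigma^5\|y\|_1+(1+\varepsilon^2)B\|g\|_f,$$

*where $C$ depends only on $K$.*

*Proof.* Transforming $g''=y+(ty)'$ gives the first assertion. Let $\Delta(\xi)=\psi_T(\xi)-1/\kappa(h\xi)$. We have $\Delta=O(\xi^2)$ at zero and $\mathcal Fy(\pm\sigma)=0$. Integration by parts and (2) therefore give

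$$\frac1{2\pi}\int_{-\sigma}^\sigma\mathcal Fg\,\Delta=-E\{T^2y(T)\}+\frac{h^2}{2\pi}\int_{-\sigma}^\sigma\mathcal Fy(\xi)H(h\xi)d\xi.$$

By (3) and Cauchy–Schwarz, the left side has modulus at most $(1+\varepsilon^2)B\|g\|_f$. Now insert (A.2). ∎

The next lemma is where the number of lines enters. It places, in the gaps between the shifts, smoothed versions of an extremal function of Logan (1983); see Gorbachev, Ivanov and Tikhonov (2019).

**Lemma A.2.** *For each $\eta>0$ there are $N_0$ and $C$ with the following property. Given $N\ge N_0$ and a set of at most $N$ real points, there are a real $p\in L^1$ with spectrum in $[-1,1]$ and a constant $z$ such that $p\le0$ on the set,*

$$p(0)=p''(0)=0,\qquad\|p\|_1\le C,\qquad\|sp\|^2\le CN,$$

*and $G(s)=s(1_{s>0}-\int_{-\infty}^sp)-z$ satisfies $\|G\|^2\le(1+\eta)\pi^3N^3/24$.*

*Proof.* Fix $\ell>2\pi$. Choose $v$ so that $\mathcal Fv\in C_c^\infty(-\frac12,\frac12)$ is real, even and close to $\cos\pi\xi$ in $H^1(-\frac12,\frac12)$. Then $\|sv\|^2/\|v\|^2$ is close to $\pi^2<\ell^2/4$. Hence a positive multiple $p_*$ of $(\ell^2/4-s^2)v(s)^2$ has integral one.

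For large $|a|$, let $p_a$ be the positive multiple of $(s/a)^4p_*(s-a)$ with integral one. It has spectrum in $[-1,1]$, vanishes to fourth order at zero, and is nonpositive for $|s-a|\ge\ell/2$. Uniformly in $a$,

$$|p_a(s)|\le C(1+|s-a|)^{-5}.\tag{A.3}$$

*A partition.* Fix a small $\theta>0$. Divide the line into cells $(k\ell,(k+1)\ell)$, and call a cell *free* if it contains no point of the set. Group the cells into blocks $[kD,(k+1)D]$, where $D=\ell\lceil\theta N\rceil$. Call a block *crowded* if it touches the origin or if less than a fraction $\theta$ of its cells are free. Otherwise call it *sparse*. The crowded blocks have total length at most

$$\Lambda=2D+N\ell/(1-\theta).$$

Cut the line at zero and at the endpoint $c_j$ nearer to zero of each sparse block. This gives intervals $I$ with lengths $d_I$ and midpoints $m_I$. Each contains at most one sparse block, so

$$D\le d_I\le\min(2|m_I|,\Lambda+D),\qquad\sum_I(d_I-D)\le\Lambda.$$

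At most $2\sqrt{\Lambda/D}+2$ intervals meet $(-\sqrt{\Lambda D},\sqrt{\Lambda D})$. For the others use $d_I/m_I^2\le\int_Is^{-2}ds$. This yields

$$\Sigma:=\sum_I(d_I/m_I)^2\le20\sqrt{\Lambda/D}.$$

In particular, $D\Sigma\le C\theta^{1/2}N$ for large $N$.

*A sawtooth function.* The two intervals at the origin have lengths $d_\pm$ with $d_++d_-\le\Lambda$. Put

$$z=\frac{d_+d_-}{2(d_++d_-)}\le\frac\Lambda8,\qquad G_0(s)=z\Big(\frac s{m_I}-1\Big)\quad(s\in I).$$

Then

$$\|G_0\|^2=\frac{z^2}{12}\sum_I\frac{d_I^3}{m_I^2}\le\frac{\Lambda^2}{768}(4\Lambda+D\Sigma).\tag{A.4}$$

The slope of $G_0$ tends to zero at infinity, rises by one at the origin, and falls by some $r_j>0$ at each $c_j$. Thus $\sum r_j=1$ and

$$G_0(s)=s\Big(1_{s>0}-\sum_jr_j1_{s>c_j}\Big)-z.$$

If $I$ and $I'$ meet at $c_j$, the jump of $G_0$ there has size $|c_j|r_j=\frac z2(d_I/|m_I|+d_{I'}/|m_{I'}|)$. Hence $\sum c_j^2r_j^2\le z^2\Sigma$.

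*Smoothing.* Let $\bar p_j$ be the average of $p_a$ over the centers $a$ of the free cells in the $j$th sparse block, and put $p=\sum r_j\bar p_j$. The assertions about the spectrum, the sign, the origin and $\|p\|_1$ follow. Applying (A.1) to the cell centers gives

$$\|sp\|^2\le\frac C{\theta^2N}\sum_jc_j^2r_j^2\le C_\theta N.$$

Since $|c_j|\ge D$, (A.3) implies

$$\Big|s\Big(1_{s>c_j}-\int_{-\infty}^s\bar p_j\Big)\Big|\le C|c_j|(1+|s-c_j|/D)^{-3}.$$

By (A.1), $\|G-G_0\|^2\le Cz^2D\Sigma\le C\theta^{1/2}N^3$, where $C$ does not depend on $\theta$. Combine this with (A.4), choosing first $\ell$ close to $2\pi$ and then $\theta$ small. ∎

For $N<N_0$, the lemma applied with $N_0$ gives the same conclusions with larger constants.

### A.2 The Lower Bound

For small $\delta>0$, define

$$A_\delta=\Big(\frac\tau N\Big)^3\int_\delta^\sigma\frac{d\xi}{\xi^4|\varphi(\xi)|^2}+\Big(\frac\tau N\Big)^2\sup_{\delta\le\xi\le\tau}|\xi\varphi(\xi)|^{-2}.$$

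**Proposition A.3.** *Consider a sequence of $(n,N,\sigma,\tau)$ with $\sigma\ge\tau\ge c>0$, $\varphi\ne0$ on $[0,\sigma]$, and $b\sigma\to0$.*

*(a) If $A_\delta=O(1)$ for each small $\delta$, then $\liminf nbM(n,N)>0$.*

*(b) If $A_\delta\to0$ for each small $\delta$, then $\liminf nbM(n,N)\ge C_K$.*

*Proof.* Since $A_\delta\ge(\tau/N)^2\delta^{-2}$, the ratio $N/\tau$ is bounded below in (a) and tends to infinity in (b). It suffices to consider estimators along a subsequence on which $nb\,\mathrm{MISE}$ has a finite limit. Put $\varepsilon_0=b\sigma$. By (3),

$$BW=O(\varepsilon_0^4),\qquad nb\,\mathrm{MISE}=\frac{B^2}{\Theta b^8}+b\|L\|^2+o(1).\tag{A.5}$$

For a fixed Schwartz function $\zeta$ with spectrum in $[-1,1]$,

$$\|\zeta(\sigma\cdot)\|_f^2\le C\sigma^{-2}\int_0^\sigma|\varphi|^{-2}=O(W^2).\tag{A.6}$$

*Step 1: two moment inequalities.* Fix $\eta>0$. There is an even function $U$, entire of exponential type at most 1, such that $U-U(\infty)$ is Schwartz and

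$$U(s)=s^4+O(s^6),\qquad U(s)\ge c\min(s^4,1),\qquad Q:=\int\frac{U(s)}{s^2}ds\le24\pi(1+\eta).$$

To see this, note that the odd function $u$ with $u'(0)=1$ and $\mathcal Fu$ proportional to $i\xi1_{|\xi|<1/2}$ has $\|u\|^2=24\pi$. Replace $\mathcal Fu$ by a close odd approximation in $C_c^\infty(-\frac12,\frac12)$. Let $u_1$ be the characteristic function of a smooth even density supported in $[-\frac12,\frac12]$. For small $\eta'>0$, a multiple of $s^2u^2+\eta'(1-u_1)^2$ will do.

The function $q=U/s^2$ has spectrum in $[-1,1]$ by the Paley–Wiener theorem. Also, $\mathcal F(sq)$ is bounded, because it has compact support and its derivative $-i\mathcal FU$ is a finite measure. Apply Lemma A.2 to the values of $\tau T$, and put

$$y(t)=\sigma^2q(\sigma t)-Q\sigma\tau p(\tau t),\qquad g(t)=G_1(\sigma t)+Q\frac\sigma\tau G(\tau t).$$

Here $G_1(s)=U(\infty)+s(\int_{-\infty}^sq-Q1_{s>0})$ is bounded and rapidly decreasing. The pair $(y,g)$ satisfies the conditions of Lemma A.1, with $\|y\|_1\le C\sigma$, $y(0)=0$ and $y''(0)=2\sigma^4$. Since $T^2y(T)\ge U(\sigma T)$, we obtain for $\varepsilon\le1$

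$$EU(\sigma T)\le\frac{\mu_4-6}3\varepsilon^4+C\varepsilon^6+(1+\varepsilon^2)B\|g\|_f.\tag{A.7}$$

To bound $\|g\|_f$, let $P$ be the transform of $\tau t\,p(\tau t)$. It is supported in $[-\tau,\tau]$, and $\|P\|^2\le CN/\tau$. The formula for $\mathcal Fg$ gives $|\mathcal Fg|\le C\sigma(\xi^{-2}+|P|/|\xi|)$ on $[-\sigma,\sigma]$. Hence

$$\|g\|_f^2\le\frac{(\sigma^{-1/2}\|G_1\|+Q\sigma\tau^{-3/2}\|G\|)^2}{\min_{|\xi|\le\delta}|\varphi(\xi)|^2}+CW^2A_\delta.$$

It follows that eventually

$$\|g\|_f^2\le24\pi^5\Gamma W^2\tag{A.8}$$

for a constant $\Gamma\ge1$. In (b), taking $\eta$ and $\delta$ small makes $\Gamma$ arbitrarily close to one.

Next take a real even Schwartz function $v$ with spectrum in $[-1,1]$, $v(0)=1$ and $\int v=0$. Put $Z(s)=s^2v(s)$. Lemma A.1 with $y=\sigma^2v(\sigma\cdot)$, together with (A.6), gives for $\varepsilon\le1$

$$|EZ(\sigma T)-\varepsilon^2|\le C\varepsilon^4+O(BW).\tag{A.9}$$

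The constants $C$ in (A.7) and (A.9) do not depend on $\sigma$ or $\tau$. The properties of $U$ also give $|Z|\le U^{1/2}+CU$ and $Z^2\le CU$.

*Step 2: $\varepsilon$ is bounded.* For Schwartz $\zeta$ and $a\ge0$, let

$$\zeta_a(s)=\int K(u)\{\zeta(s-au)-s\zeta'(s-au)\}du.$$

This is jointly continuous in $(a,s)$. For $a>0$ it equals $K_a*(\zeta-s\zeta')-(sK_a)*\zeta'$, and the last convolution equals $(sK_a)'*\zeta$. Since $K,uK\in L^1$ and $K,(uK)'\in L^2$, we get $\|\zeta_a\|_\infty\le C\min(1,a^{-1/2})$. For every $d>0$,

$$\int L(-x)\zeta(x/d)dx=E\zeta_{h/d}(T/d).\tag{A.10}$$

Take $d=1/\sigma$, and take $\zeta$ with spectrum in $[-1,1]$ and $\zeta(0)=1$. The left side differs from one by at most $B\|\zeta(\sigma\cdot)\|_f\to0$. The right side is $O(\varepsilon^{-1/2})$. Thus $\varepsilon=O(1)$.

*Step 3: $h=O(b)$.* Otherwise $BW=o(\varepsilon^4)$ along a subsequence. For this step only, multiply $\sigma$ and $\tau$ by a small constant. This preserves that relation and the hypothesis of (a). By Step 2, it also makes $\varepsilon\le\varepsilon_1$ for any prescribed $\varepsilon_1>0$. With $m=\varepsilon^{-4}EU(\sigma T)$, inequalities (A.7)–(A.9) give

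$$m\le\frac{\mu_4-6}3+C\varepsilon_1^2+o(1),\qquad1\le m^{1/2}+C\varepsilon_1^2(1+m)+o(1).$$

Since $\mu_4<9$, these are incompatible for small $\varepsilon_1$.

*Step 4: passage to the limit.* We may now assume $h/b\to a\in[0,\infty)$. By (A.7), $EU(\varepsilon_0T/b)=O(\varepsilon_0^4)$. So $T/b$ is tight, and we may assume that it converges in law to some $Y$. The variables $\varepsilon_0^{-2}Z(\sigma T)$ have bounded second moments and converge in law to $Y^2$. Thus (A.9) gives $EY^2=a^2$.

By (A.10), $\int bL(-bx)\zeta(x)dx\to E\zeta_a(Y)$ for every Schwartz $\zeta$. If $a=0$, the limit is $\zeta(0)$. This is impossible, because $bL(b\,\cdot)$ is bounded in $L^2$ by (A.5). Hence $a>0$.

Put $S=Y/a$. Then $bL(b\,\cdot)$ converges weakly to $a^{-1}L_S(\cdot/a)$. Weak lower semicontinuity, and Fatou's lemma in (A.7), give $ES^4<\infty$ and

$$\liminf b\|L\|^2\ge V(S)/a,\qquad\liminf\varepsilon_0^{-4}B\|g\|_f\ge8\alpha(S)a^4.$$

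By (A.5) and (A.8), and then minimization over $a$,

$$\lim nb\,\mathrm{MISE}\ge\Gamma^{-1}\alpha(S)^2a^8+V(S)/a\ge C_K/\Gamma.\qquad∎$$

### A.3 The Construction

We make $\mathcal FL$ nearly flat on $[-\sigma,\sigma]$, as for the superkernels of Devroye (1992), while keeping the weights nonnegative.

We use Akhiezer's factorization theorem (Boas, 1954, Section 7.5): an entire function of exponential type at most 1 that is nonnegative and integrable on the real line equals $|u|^2$ there, for some entire $u$ of exponential type at most $1/2$.

**Lemma A.4.** *For each $c_1>1/(12\pi)$ there are a real even function $k$ and a real constant $k_0$ such that $\mathcal Fk\in C_c^\infty$, $\mathcal Fk=\xi^2+k_0$ on $[-1,1]$, and $\inf k>-c_1$.*

*Proof.* Let $\mathcal A$ be the affine space of real $k$ such that $\mathcal Fk\in C_c^\infty$ and $\mathcal Fk-\xi^2$ is constant near $[-1,1]$. Suppose that $\mathcal A$ misses the open convex set $\{k\in C_0(\mathbb R):\inf k>-c_1\}$. The Hahn–Banach theorem gives a nonzero finite measure $m$ separating the two. It is nonnegative, since the open set contains every nonnegative function in $C_0(\mathbb R)$. Normalized to mass one, it satisfies $\int k\,dm\le-c_1$ on $\mathcal A$.

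Therefore $m$ annihilates every function whose transform lies in $C_c^\infty$ and is constant near $[-1,1]$. Taking the constant to be zero shows that $m$ has a density $q$ with spectrum in $[-1,1]$. Taking it to be one gives $q(0)=0$. Hence $\int k\,dm=-q''(0)$ on $\mathcal A$.

Write $q=|u|^2$, where $\|u\|=1$ and $u$ has spectrum in $[-\frac12,\frac12]$. Then

$$c_1\le q''(0)=2|u'(0)|^2\le\frac1\pi\int_{-1/2}^{1/2}\xi^2d\xi=\frac1{12\pi},$$

a contradiction. The two sets therefore meet, and we take the even part of a common element. ∎

Define

$$A^*=\Theta^{-1}\int_\sigma^\infty\xi^8|\varphi(\xi)|^2d\xi+N^2\sup_{\xi\ge\tau}(\xi/\tau)^8|\varphi(\xi)|^2.$$

**Proposition A.5.** *Let $N\to\infty$ and $0<c\le\tau\le\sigma\le N^{1/2}$. Fix $\eta>0$ and a symmetric, finitely supported $S$ with $ES^2=1$ and $P(S=0)>0$. There are $\varepsilon_1,C>0$ such that, for large $N$ and every $h\le\varepsilon_1/\sigma$, some estimator (1) with bandwidth $h$ satisfies*

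$$B\le h^4\Theta^{1/2}\{(1+\eta)\alpha(S)+C\sqrt{A^*}+o(1)\},\qquad h^{1/2}\|L\|\le V(S)^{1/2}+C\varepsilon^2.$$

*The $o(1)$ term is uniform in $h$.*

*Proof.* We construct the law of $\sigma T$, and use the frequency variable $x=\xi/\sigma$. Fix a small $\theta>0$ and put

$$\alpha=\alpha(S),\qquad c_1=\frac{1+\theta}{12\pi},\qquad\omega=\frac\tau\sigma,\qquad R=\frac{\pi N}{(1+\theta)^3\omega}.$$

For an even finite measure or integrable function $\nu$, define

$$\Psi\nu(x)=\int\frac{e^{ixt}(1-ixt)-1}{t^2}\nu(dt)=\int_0^xv\,\mathcal F\nu(v)dv.$$

If $\nu$ is discrete, moving weight $t^{-2}\nu(\{t\})$ from zero to each atom $t\neq0$ adds $\Psi\nu$ to $\psi$.

*Step 1: the central lines.* Take $k$ and $k_0$ from Lemma A.4. In the law of $\varepsilon S$, multiply the weights away from zero by $1-4\alpha k_0\varepsilon^2$ and adjust the weight at zero. The resulting multiplier is

$$\psi_0(x)=1+(1-4\alpha k_0\varepsilon^2)\{\psi_S(\varepsilon x)-1\}.$$

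By (2) and (A.2), the function $r(x)=1/\kappa(\varepsilon x)-\psi_0(x)$ satisfies

$$r'(x)/x=4\alpha\varepsilon^4\{x^2+k_0+O(\varepsilon^2)\}.$$

The remainder is even and is $O(\varepsilon^2)$ in every $C^m[-2,2]$. Multiply it by a fixed smooth even cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$, and add the inverse transform to $k$. This gives $k_\varepsilon=k+O(\varepsilon^2)$ in the Schwartz space, with spectrum in a fixed interval $[-a_*,a_*]$, $a_*\ge2$.

For small $\varepsilon$ we have $k_\varepsilon>-c_1$, and $4\alpha\varepsilon^4\Psi k_\varepsilon=r$ on $[-1,1]$. The global bounds $|\kappa\psi_S-1|\le C\xi^4$, $|\psi_S-1|\le\xi^2/2$ and $|\Psi k_\varepsilon|\le Cx^2$ now give

$$|\kappa(\varepsilon x)\{\psi_0(x)+4\alpha\varepsilon^4\Psi k_\varepsilon(x)\}-1|\le C\varepsilon^4x^41_{|x|>1}.\tag{A.11}$$

*Step 2: truncation.* By approximating $6-12s$, choose $w\in C_c^\infty(0,1)$ that is antisymmetric about $1/2$ and nonnegative on $(0,1/2)$, with

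$$\int_0^1sw(s)ds=-1,\qquad\int_0^1w^2\le12(1+\theta).$$

Extend $w$ evenly, and put $F(s)=1+\int_0^{|s|}vw(v)dv$. Then $F$ is smooth, nonnegative, equal to one near zero, and supported in $[-1,1]$. Since $F'=sw$ and $\int w=0$, the function $\chi_0=F(\cdot/R)$ satisfies

$$\Psi\chi_0(x)=R^{-1}\mathcal Fw(Rx).\tag{A.12}$$

*Step 3: the remaining lines.* Choose $\theta'\in(0,\theta)$ with $F=1$ on $[-\theta',\theta']$. Let $\chi$ be smooth, even, nonincreasing in $|s|$, equal to one near zero, and supported in $[-1,1]$. Put

$$R_0=R,\qquad R_j=\theta'4^{-j}R,\quad\chi_j=\chi(\cdot/R_j)\quad(j\ge1),\qquad a_j=(1+\theta)2^j\omega\quad(j\ge0).$$

Let $I$ be the least index with $a_I\ge4a_*$. Then $1\le I=O(\log N)$, and for $j\le I$ we have $a_j\le8a_*$ and $a_jR_j\asymp2^{-j}N\ge c'N^{1/2}$. Define the nonnegative functions

$$\rho_j=c_1(\chi_j-\chi_{j+1})\quad(j<I),\qquad\rho_I=(c_1+k_\varepsilon)\chi_I.$$

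Let $\nu_j$ put mass $(2\pi/a_j)\rho_j(t)$ at each $t\in(2\pi/a_j)(\mathbb Z+\frac12)$, and let $\nu=\sum_j\nu_j$. The number of atoms is at most

$$\sum_{j\le I}(a_jR_j/\pi+1)\le N/(1+\theta)+I+1.$$

Also $\int t^{-2}d\nu\le C$. In the law from Step 1, move weight $4\alpha\varepsilon^4t^{-2}\nu(\{t\})$ from zero to each atom $t$. For small $\varepsilon$ and large $N$, the result is a probability law on at most $N$ points. Take it as the law of $\sigma T$. Then $\psi_T(\sigma x)=\psi_0(x)+4\alpha\varepsilon^4\Psi\nu(x)$, where

$$\Psi\nu=\Psi k_\varepsilon+c_1\Psi\chi_0-\Psi\{k_\varepsilon(1-\chi_I)\}+\sum_{j\le I}\Psi(\nu_j-\rho_j).\tag{A.13}$$

*Step 4: the bias.* Put $\|g\|_*^2=\frac\sigma{2\pi}\int|g(x)\varphi(\sigma x)|^2dx$, so that $B=\|\kappa(\varepsilon\cdot)\psi_T(\sigma\cdot)-1\|_*$. Call a function *negligible* if it is uniformly $O(N^{-m})$ for every $m$. Such terms may be ignored, since $\|1\|_*=\|f\|$ and $\sigma R^{-3}\asymp\Theta\sigma^{-8}\ge c'N^{-4}$.

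By (A.12), the second term of (A.13) contributes to $B$ at most

$$4\alpha\varepsilon^4c_1\{24(1+\theta)\sigma R^{-3}\}^{1/2}=(1+\theta)^6\alpha h^4\Theta^{1/2}.\tag{A.14}$$

The third term is $O(N^{-m}x^2)$ for every $m$. For the last sum we use Poisson's formula,

$$\mathcal F(\nu_j-\rho_j)(v)=\sum_{m\ne0}(-1)^m\mathcal F\rho_j(v-ma_j).$$

Since $a_I\ge4a_*$ and $R_I\ge c'N^{1/2}$, the function $\Psi(\nu_I-\rho_I)$ is negligible on $[-1,1]$. Elsewhere it is $O(x^2)$, because $\|\mathcal F\rho_I\|_1\le C$. Up to negligible terms, this function, the third term and (A.11) therefore contribute at most

$$C\varepsilon^4\|x^41_{|x|>1}\|_*\le Ch^4(\Theta A^*)^{1/2}.$$

For $j<I$, the function $\rho_j(R_j\cdot)$ is one of two fixed members of $C_c^\infty(\mathbb R\setminus\{0\})$. Poisson's formula shows that $\Psi(\nu_j-\rho_j)$ is negligible on $|x|\le2^j\omega$, and that $\int t^{-2}d(\nu_j-\rho_j)$ is negligible. On $|x|>2^j\omega$, the integral of $t^{-2}e^{ixt}(1-ixt)\rho_j(t)$ is also negligible. In that range, up to a negligible function,

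$$\Psi(\nu_j-\rho_j)(x)=P_2(x)-ixP_1(x),\qquad P_l(x)=\int t^{-l}e^{ixt}\nu_j(dt).$$

The function $|P_l|^2$ has period $a_j$, and by Parseval's identity its integral over a period is at most $CR_j^{1-2l}$. In the same range, $R_j^{-1}\le C|x|$ and $|\varphi(\sigma x)|^2\le A^*N^{-2}(\omega/x)^8$. Summing over periods,

$$\|(P_2-ixP_1)1_{|x|>2^j\omega}\|_*^2\le\frac{C\sigma A^*\omega^8}{N^2R_j}\sum_{m\ge1}(ma_j)^{-6}\le C16^{-j}A^*\sigma R^{-3}.$$

These terms also contribute at most $Ch^4(\Theta A^*)^{1/2}$ in total. With (A.14) and $\theta$ small, this proves the bias bound.

*Step 5: the variance.* The kernel $\sigma^{-1}L(\cdot/\sigma)$ differs from $\varepsilon^{-1}L_S(\cdot/\varepsilon)$ by a function of norm $O(\varepsilon^{3/2})$ together with the new slope terms

$$-4\alpha\varepsilon^4\sum_{j\le I}\sum_tt^{-1}\nu_j(\{t\})K_\varepsilon'(\cdot+t).$$

The atoms of each $\nu_j$ are at least $\pi/(4a_*)$ apart, and (K) gives $\int(1+s^2)K_\varepsilon'(s)^2ds\le C\varepsilon^{-3}$. The sum $\sum_tt^{-2}\nu_j(\{t\})^2$ is $O(1/(a_jR_j))$ for $j<I$ and $O(1)$ for $j=I$. Applying (A.1) for each $j$ shows that the slope terms have norm $O(\varepsilon^{5/2})$. Multiplying by $\varepsilon^{1/2}$ gives the stated bound. ∎

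### A.4 Completion of the Proofs

Note first that $(b\sigma)^9\asymp(N\sigma/\tau)^3/n$.

*Proof of Theorem 2.1.* Suppose that $n^{8/9}N^{1/3}M(n,N)\to0$ along a sequence. By (4), $N^3/n\to0$. Take $\sigma=\tau$ to be a constant so small that $\varphi\ne0$ on $[0,\sigma]$. Then $b\sigma\to0$ and $A_\delta=O(1)$, which contradicts Proposition A.3(a). ∎

*Proof of Theorem 2.2.* In all three cases, $N=o(N_n)$ gives $b\sigma\to0$, and $\sigma=o(N^{1/2})$.

In cases (i) and (ii), replacing $(\sigma,\tau)$ by $(1-\eta)(\sigma,\tau)$ makes $A_\delta\to0$, and replacing it by $(1+\eta)(\sigma,\tau)$ makes $A^*\to0$. This is immediate in case (i). In case (ii), the two terms of $A_\delta$ are at most $N^{j\{(1-\eta)^\beta-1\}+o(1)}$ with $j=3,2$, and those of $A^*$ are at most $N^{j\{1-(1+\eta)^\beta\}+o(1)}$. These replacements multiply $\Theta^{1/9}$ by $1\mp\eta$. In case (iii),

$$\sigma^{2\beta-3}=(N/\tau)^3,\qquad\tau^{2\beta}=N^2,$$

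so $A_\delta$ and $A^*$ are both bounded. Proposition A.3 now gives the lower bounds, on letting $\eta\to0$.

For the upper bounds, the infimum defining $C_K$ may be restricted to the variables allowed in Proposition A.5. Indeed, symmetrizing $S$ preserves $\alpha(S)$ and replaces $L_S$ by its even part, which does not increase $V(S)$. A symmetric $S$ is an $L^4$ limit of symmetric simple variables with variance one and an atom at zero. Both $\alpha$ and $V$ converge along such a sequence, by continuity of translation in $L^2$.

Apply Proposition A.5 with $h=ab$, where $a^9=V(S)/\{8\alpha(S)^2\}$. By (3),

$$nbM(n,N)\le a^8\{(1+\eta)\alpha(S)+C\sqrt{A^*}\}^2+V(S)/a+o(1).$$

This settles case (iii). In cases (i) and (ii), use the enlarged frequencies, let $n\to\infty$ and then $\eta\to0$, and take the infimum over $S$. ∎

*Proof of Theorem 2.3.* The integrand in (4) is comparable to $(1-|\varphi|^2)\min(|\varphi|^2,n^{-1})$. Hence $nJ_n$ has order $1$, $(\log n)^{1/\beta}$ and $n^{1/(2\beta)}$ in the three cases. Regarding $\sigma$ and $\Theta$ as functions of $N$, this says that

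$$J_n\asymp\sigma(N_n)/n\asymp\Theta(N_n)^{1/9}n^{-8/9}.$$

If $N\asymp N_n$, apply Proposition A.5 with the frequencies just used and $h=\varepsilon_1/\sigma$. It gives $M(n,N)\le C(\Theta\sigma^{-8}+\sigma/n)=O(J_n)$. Since $M(n,N)$ is nonincreasing in $N$, sufficiency follows.

If $N=o(N_n)$ along a subsequence, enlarge $N$ so that $N\to\infty$ while still $N=o(N_n)$. Theorem 2.2 gives $M(n,N)/J_n\asymp\{\Theta(N)/\Theta(N_n)\}^{1/9}$. This tends to infinity, because $\Theta$ is regularly varying with negative index. ∎

## References

Boas, R.P. (1954) *Entire Functions*, Academic Press, New York.

Chacón, J.E., Montanero, J. and Nogales, A.G. (2007) A note on kernel density estimation at a parametric rate, *Journal of Nonparametric Statistics*, 19, 13-21.

Cheng, M.-Y., Choi, E., Fan, J. and Hall, P. (2000) Skewing methods for two-parameter locally parametric density estimation, *Bernoulli*, 6, 169-182.

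Choi, E. and Hall, P. (1998) On bias reduction in local linear smoothing, *Biometrika*, 85, 333-345.

Davis, K.B. (1977) Mean integrated square error properties of density estimates, *The Annals of Statistics*, 5, 530-535.

Devroye, L. (1992) A note on the usefulness of superkernels in density estimation, *The Annals of Statistics*, 20, 2037-2056.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003) Correction of density estimators that are not densities, *Scandinavian Journal of Statistics*, 30, 415-427.

Gorbachev, D.V., Ivanov, V.I. and Tikhonov, S.Yu. (2019) Uncertainty principles for eventually constant sign bandlimited functions, arXiv:1904.11328.

Kim, C., Kim, W. and Park, B.U. (2003) Skewing and generalized jackknifing in kernel density estimation, *Communications in Statistics - Theory and Methods*, 32, 2153-2162.

Kim, C., Park, B.U. and Kim, W. (n.d.) On bias reduction in kernel density estimation, Manuscript.

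Logan, B.F. (1983) Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions, *SIAM Journal on Mathematical Analysis*, 14, 253-257.

Mynbaev, K. and Martins-Filho, C. (2016) Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view, arXiv:1611.10203.

Nishida, K. (2017) Skewing methods for variance-stabilizing local linear regression estimation, arXiv:1704.04356.

Rosenblatt, M. (1956) Remarks on some nonparametric estimates of a density function, *The Annals of Mathematical Statistics*, 27, 832-837.

Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I, *The Annals of Mathematical Statistics*, 34, 480-491.
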